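# Maximum Hands-off Control with a Limited Number of Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system, the least on-time ($L^0$ norm) of a bounded control that reaches the origin equals the least fuel ($L^1$ norm), with or without normality. We ask how much of this equality survives when the number of pulses is limited. The pulse count has a convex extension, namely half the total variation. For a linear system with $n$ states and an integer $k$, we prove that every feasible control with count at most $k$ can be replaced by a bang-off-bang control with at most $k+n$ pulses, the same terminal state and the same fuel. The bound involves neither the horizon nor the eigenvalues. For every $n\ge3$, a controllable single-input time-invariant system shows, at $k=1$, that $n$ cannot be lowered. We also show that a convex problem determines the least number of pulses of a maximum hands-off control to within $n-1$. Finally, every $L^1$-optimal control with count at most $k$ is an average of maximum hands-off controls with at most $k+n$ pulses. This last number is best possible for every $k\geq1$ and every controllable single-input time-invariant system with singular $A$-matrix.

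## I. INTRODUCTION

An on-off actuator wears through the time it is on and through the number of times it is started. Maximum hands-off control [11] minimizes the first of these quantities and ignores the second.

Ikeda and Nagahara [9] studied this control without the normality assumption. They showed that the $L^0$, $L^p$ ($0<p<1$) and $L^1$ problems have a common convex value function, and that the maximum hands-off controls are the $L^1$-optimal controls with values in $\{0,\pm1\}$. Their double-integrator example displays an $L^1$-optimal control that is not sparse, next to a maximum hands-off control with a single pulse. This suggests a question. *How many pulses does it cost to replace a given control by a bang-off-bang control with the same effect and the same fuel?*

Several results come close to this question. For controllable plants with nonsingular $A$, the number of switches of the optimal control is at most $2n(1+T\omega/\pi)$ per input, where $T$ is the horizon and $\omega$ is the largest imaginary part of an eigenvalue [11]; see also the recent survey [3]. This bound grows with $T\omega$ and does not concern smaller switching budgets. Neustadt [12] showed that $n$ impulses suffice for minimum fuel when there is no magnitude constraint. In mixed-integer control, rounding under a switching budget is analyzed in [14], where it leaves an approximation error. The convex hull of the binary controls of bounded variation is described in [5], [6]. That description gives lower bounds, but the binary controls in a convex combination need not satisfy the terminal constraint.

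In the present article, we show that the cost is at most $n$ pulses beyond half the total variation, rounded up, with no error in the state or in the fuel. If $V_p(\xi,k)$ is the optimal $L^p$ cost under an integer budget $k$, then
$$V_0(\xi,k+n)\le V_1(\xi,k)\le V_0(\xi,k).$$
For each $n\ge3$, no smaller shift works for all plants and budgets. We also obtain corresponding bounds for the unconstrained maximum hands-off controls of a non-normal plant.

The main tool is a rounding lemma. For constant controls it reduces to the interval form of a theorem of Stromquist and Woodall [15]; see also Alon [1]. Its proof combines the Hobby–Rice theorem [8] with the digit-by-digit rounding of discrepancy theory [4], [10]. What we add is the accounting by total variation: a cut made at the $j$th binary digit costs only $2^{-j}$ pulses. The matching lower bound requires a separate construction.

Section II fixes notation. Section III proves the rounding lemma and applies it to optimal controls. Section IV treats the value functions and the sharpness of the shift. Section V contains examples, and Section VI concludes.

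## II. MATHEMATICAL PRELIMINARIES

Signals are defined on $[0,T]$, extended by zero to $\mathbb R$, and identified when they agree almost everywhere. For $0<p\le1$ let $\phi_p(x)=|x|^p$. Let $\phi_0(x)=1$ for $x\ne0$ and $\phi_0(0)=0$. We put
$$J_p(u)=\int\phi_p(u(t))\,dt,\qquad \|u\|_0=J_0(u).$$
If $|u|\le1$, then $J_1(u)\le J_p(u)\le J_0(u)$. A signal is *bang-off-bang* if its values lie in $\{0,\pm1\}$.

Let $\operatorname{Var}(u)$ be the total mass of the distributional derivative of $u$ on $\mathbb R$. The *pulse count* of $u$ is
$$P(u)=\tfrac12\operatorname{Var}(u).$$
For a step function, $P$ is half the sum of the absolute values of the jumps, including those at $0$ and $T$. For a bang-off-bang step function, it is the number of *pulses*, that is, of maximal intervals on which the signal is constantly $1$ or constantly $-1$.

We use the following standard facts [2]. The function $P$ is convex and lower semicontinuous on $L^1$. The set $\{u:|u|\le1,\ P(u)\le k\}$ is compact in $L^1$. A signal with finitely many values and finite $P$ is a step function. The coarea formula states that
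$$\operatorname{Var}(u)=\int_{\mathbb R}\operatorname{Var}(\mathbf 1_{\{u\ge y\}})\,dy. \tag{1}$$

**Proposition 1** (Hobby and Rice [8]). *For every $f\in L^1([0,T];\mathbb R^d)$ there is a step function $s:[0,T]\to\{\pm1\}$ with at most $d$ sign changes such that $\int fs=0$.*

## III. MAXIMUM HANDS-OFF CONTROL PROBLEM WITH A PULSE BUDGET

Consider the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad 0\le t\le T, \tag{2}$$
with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n}$. Put $g(t)=e^{-At}B$. The feasible controls for an initial state $\xi$ form the set
$$\mathcal U(\xi)=\Big\{u:\ |u|\le1,\ \int gu=-\xi\Big\}.$$
Let $\mathcal R$ be the set of $\xi$ for which it is nonempty. We write $\mathcal U_0^*(\xi)$ and $\mathcal U_1^*(\xi)$ for the minimizers of $J_0$ and $J_1$ on $\mathcal U(\xi)$. These are the maximum hands-off controls and the $L^1$-optimal controls. By [9], for $\xi\in\mathcal R$ the first set is nonempty and consists of the bang-off-bang elements of the second.

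**Problem 1.** Given $\xi$, $p\in[0,1]$ and $k\ge0$, minimize $J_p(u)$ over all $u\in\mathcal U(\xi)$ with $P(u)\le k$.

We denote the optimal value by $V_p(\xi,k)$, and set it to $+\infty$ if the problem is infeasible. A finite value is attained, by compactness and Fatou's lemma. For $p=1$ the problem is convex.

### A. Rounding

**Definition 1.** Let $|u|\le1$. A *rounding* of $u$ is a bang-off-bang signal $v$ with $\lfloor u\rfloor\le v\le\lceil u\rceil$ almost everywhere.

A rounding agrees with $u$ wherever $u\in\{0,\pm1\}$, and it never has the opposite sign. Hence
$$\|v\|_0=\int v\operatorname{sgn}u. \tag{3}$$

**Lemma 1.** *Let $d\ge1$ and $f\in L^1([0,T];\mathbb R^d)$. Let $|u|\le1$ and $P(u)\le k$, where $k$ is an integer. Then $u$ has a rounding $v$ such that*
$$\int fv=\int fu,\qquad P(v)\le k+d-1.$$

*Proof.* *Step 1: removing one binary digit.* Let $h=2^{-j}$ with $j\ge1$. Let $w$ be a step function with values in $h\mathbb Z$ and $\lfloor u\rfloor\le w\le\lceil u\rceil$. Let $S\subset[0,T]$ be the set on which $w/h$ is odd. Apply Proposition 1 to $f\mathbf 1_S$, and put
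$$w_\pm=w\pm hs\mathbf 1_S.$$
Both signals take values in $2h\mathbb Z$ and satisfy $\int fw_\pm=\int fw$. Both lie between $\lfloor u\rfloor$ and $\lceil u\rceil$, because integers are even multiples of $h$.

Fix a point of $\mathbb R$, and let $\alpha$ and $\beta$ be the jumps of $w$ and $hs\mathbf 1_S$ there. The mean of the absolute jumps of $w_+$ and $w_-$ is
$$\tfrac12(|\alpha+\beta|+|\alpha-\beta|)=\max(|\alpha|,|\beta|).$$
There are three cases.

- If neither side of the point lies in $S$, then $\beta=0$.
- If exactly one side lies in $S$, then $\alpha$ is an odd multiple of $h$, so $|\beta|=h\le|\alpha|$.
- If both sides lie in $S$, then $\beta=0$ unless $s$ changes sign there, in which case $|\beta|=2h$.

Thus the mean exceeds $|\alpha|$ at no more than $d$ points, each time by at most $2h$. Therefore
$$\tfrac12\big(P(w_+)+P(w_-)\big)\le P(w)+dh, \tag{4}$$
and one of $w_\pm$ has pulse count at most $P(w)+dh$.

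*Step 2: quantization.* For an integer $\nu\ge1$ and $\tau\in[0,1)$, put $u_{\nu,\tau}=2^{-\nu}\lfloor2^\nu u+\tau\rfloor$. This signal lies between $\lfloor u\rfloor$ and $\lceil u\rceil$ and is within $2^{-\nu}$ of $u$. By (1),
$$\operatorname{Var}(u_{\nu,\tau})=2^{-\nu}\sum_{i\in\mathbb Z}\operatorname{Var}\big(\mathbf 1_{\{u\ge2^{-\nu}(i-\tau)\}}\big).$$
The integral of the right side over $\tau$ is $\operatorname{Var}(u)$. We can therefore choose $\tau$ so that $u_\nu=u_{\nu,\tau}$ satisfies $P(u_\nu)\le k$. In particular, $u_\nu$ is a step function.

*Step 3: passing to the limit.* Starting from $u_\nu$, apply Step 1 for $j=\nu,\nu-1,\dots,1$. We obtain a rounding $v_\nu$ of $u$ with $\int fv_\nu=\int fu_\nu$ and
$$P(v_\nu)\le k+d\sum_{j=1}^{\nu}2^{-j}<k+d.$$
Since $P(v_\nu)$ is an integer, it is at most $k+d-1$. By compactness, a subsequence converges in $L^1$ and almost everywhere to a rounding $v$ with the same bound. Dominated convergence gives $\int fv=\int fu$. ∎

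Taking the state and the fuel as the preserved quantities gives our first theorem.

**Theorem 1.** *Let $u\in\mathcal U(\xi)$ and $P(u)\le k$, where $k$ is an integer. Then $u$ has a rounding $v\in\mathcal U(\xi)$ with at most $k+n$ pulses and $\|v\|_0=\|u\|_1$.*

*Proof.* Apply Lemma 1 with $f=(g,\operatorname{sgn}u)$ and $d=n+1$, and use (3). ∎

Only the integrability of $g$ was used, so Theorem 1 also holds for linear time-varying systems. It holds for several inputs as well, when the norms and $P$ are summed over the channels. To see this, place the channels on disjoint time intervals separated by gaps, and put $u=0$ and $g=0$ on the gaps. Every rounding vanishes there too. The total number of additional pulses is still at most $n$.

### B. Relation between Maximum Hands-Off Control and $L^1$-Optimal Control

For an optimal control, the fuel need not be imposed as a constraint.

**Lemma 2.** *If $u\in\mathcal U_1^*(\xi)$ and $v\in\mathcal U(\xi)$ is a rounding of $u$, then $v\in\mathcal U_0^*(\xi)$.*

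*Proof.* For $\delta>0$ let $F_\delta=\{\delta<|u|<1-\delta\}$. Suppose that $z$ is bounded, is supported in $F_\delta$, and satisfies $\int gz=0$. For small $|\varepsilon|$, the control $u+\varepsilon z$ is feasible and has $L^1$ norm $\|u\|_1+\varepsilon\int z\operatorname{sgn}u$. Optimality gives $\int z\operatorname{sgn}u=0$. By linear algebra, there is $y\in\mathbb R^n$ with $\operatorname{sgn}u=y^{\mathsf T}g$ almost everywhere on $F_\delta$.

These vectors $y$ form a nonempty affine subspace, which decreases as $\delta\downarrow0$ and so is eventually constant. Hence a single $y$ works on $\{0<|u|<1\}$. Outside this set $v=u$, so (3) gives
$$\|v\|_0-\|u\|_1=y^{\mathsf T}\int g(v-u)=0.$$
Thus $\|v\|_0=\|u\|_1\le\|w\|_1\le\|w\|_0$ for all $w\in\mathcal U(\xi)$. ∎

For $\xi\in\mathcal R$ and $i=0,1$, define
$$N_i(\xi)=\min\{P(u):u\in\mathcal U_i^*(\xi)\}.$$
Both numbers are finite, because (2) admits a piecewise constant bang-off-bang $L^1$-optimal control [7]. The integer $N_0$ is the least number of pulses of a maximum hands-off control. The number $N_1$ is the value of a convex problem.

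**Theorem 2.** *For every $\xi\in\mathcal R$,*
$$\lceil N_1(\xi)\rceil\le N_0(\xi)\le\lceil N_1(\xi)\rceil+n-1.$$

*Proof.* The lower bound follows from $\mathcal U_0^*(\xi)\subset\mathcal U_1^*(\xi)$. For the upper bound, apply Lemma 1 with $f=g$ to a control attaining $N_1(\xi)$, and then apply Lemma 2. ∎

Section IV shows that the upper bound is attained for every even $n\ge4$. With one more pulse, we can also recover a prescribed $L^1$-optimal control on average.

**Theorem 3.** *Let $k\ge1$ be an integer.*

1. *Every $u\in\mathcal U_1^*(\xi)$ with $P(u)\le k$ is the expectation of a random element of $\mathcal U_0^*(\xi)$ that always has at most $k+n$ pulses.*
2. *Suppose that $(A,B)$ is controllable and $A$ is singular. For every $T>0$ there are $\xi$ and $u$ as in part 1 for which $k+n$ cannot be lowered.*

*Proof.* The set $\mathcal K=\{v\in\mathcal U_0^*(\xi):P(v)\le k+n\}$ is compact in $L^1$. Given $z\in L^\infty$, Lemma 1 with $f=(g,z)$ and Lemma 2 provide $v\in\mathcal K$ with $\int zv=\int zu$. By the Hahn–Banach theorem, $u$ lies in the closed convex hull of $\mathcal K$. Since $\mathcal K$ is compact, $u$ is the barycenter of a probability measure on $\mathcal K$ [13, Proposition 1.2]. This proves part 1.

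For part 2, choose $y\ne0$ with $y^{\mathsf T}A=0$. Controllability allows the normalization $y^{\mathsf T}B=1$, so $y^{\mathsf T}g\equiv1$. Thus $\int w$ is constant on each set $\mathcal U(\xi)$. If such a set contains a nonnegative control, its $L^1$-optimal controls are exactly its nonnegative elements.

Choose $t_1,\dots,t_n\in(0,T)$ so that the vectors $g(t_i)$ form a basis. Let $z_i$ be linear combinations of the components of $g$ with $z_i(t_j)=\delta_{ij}$. For small $\delta>0$, put $I_i=[t_i,t_i+\delta]$. Choose an interval $I_0$ of length $\delta^2$ and $k-1$ further intervals, so that all $k+n$ closed intervals are disjoint. Let $u=1/(n+1)$ on $I_0,\dots,I_n$, let $u=1$ on the further intervals, and let $u=0$ elsewhere. Then $P(u)=k$, and $u$ is $L^1$-optimal for $\xi=-\int gu$.

Suppose that $u=\mathbb Ev$ with $v\in\mathcal U_0^*(\xi)$. Since $0\le v\le1$, almost surely $v=u$ outside $I_0\cup\dots\cup I_n$. If such a $v$ vanished on $I_i$ for some $1\le i\le n$, we would have
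$$0=\int z_i(u-v)=\frac{\delta}{n+1}+O(\delta^2),$$
which is false for small $\delta$. With positive probability, $v$ does not vanish on $I_0$ either. It then has at least $k+n$ pulses. ∎

## IV. VALUE FUNCTION

The equality and the convexity of the value functions in [9] take the following form under a budget.

**Theorem 4.** *For every integer $k\ge0$, every $p\in[0,1]$ and every $\xi$,*
$$V_0(\xi,k+n)\le V_1(\xi,k)\le V_p(\xi,k)\le V_0(\xi,k). \tag{5}$$
*The function $V_1(\cdot,k)$ is the lower semicontinuous convex envelope of $V_0(\cdot,k)$. If $V_1(\xi,k_0)<\infty$ and $k\ge k_0+n$, then*
$$0\le V_0(\xi,k)-V_1(\xi,k)\le\frac{nT}{k-k_0}. \tag{6}$$

*Proof.* The first inequality in (5) follows from Theorem 1, and the others from $J_1\le J_p\le J_0$.

The function $V_1$ is jointly convex in $(\xi,k)$, and it is lower semicontinuous by compactness. Let $y\in\mathbb R^n$, $|u|\le1$ and $P(u)\le k$. Lemma 1, with $d=1$ and $f=\operatorname{sgn}u+y^{\mathsf T}g$, gives a rounding $v$ with $P(v)\le k$ and
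$$\|v\|_0+y^{\mathsf T}\int gv=\|u\|_1+y^{\mathsf T}\int gu.$$
Together with $V_1\le V_0$, this shows that $V_0(\cdot,k)$ and $V_1(\cdot,k)$ have the same convex conjugate. The envelope statement follows. (It is essentially the convex hull property studied for binary controls in [5], [6].)

Finally, convexity in the budget gives
$$V_1(\xi,k-n)-V_1(\xi,k)\le\frac{n}{k-k_0}\big(V_1(\xi,k_0)-V_1(\xi,k)\big)\le\frac{nT}{k-k_0}.$$
Combining this with (5) proves (6). ∎

We now show that the shift in (5) is optimal, even for time-invariant plants with one input.

By a *mode space* of order $n$ we mean the real solution space $\mathcal E$ of a homogeneous linear differential equation of order $n$ with constant real coefficients. A basis of $\mathcal E$, written as a column $g$, has the form $e^{-At}B$ with $(A,B)$ controllable. The space $\mathcal E$ is closed under differentiation and translation.

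**Lemma 3.** *For every $n\ge3$ there are a mode space $\mathcal E$ of order $n$, a function $q\in\mathcal E$ and points $t_0<\dots<t_n$ such that*

- *(a) $|q(t_i)|=1$ for all $i$, and $|q|<1$ elsewhere on $[t_0,t_n]$;*
- *(b) $\dot q(t_0)\ne0$, $\dot q(t_n)\ne0$, and $\ddot q(t_i)\ne0$ for $0<i<n$;*
- *(c) $g(t_1),\dots,g(t_{n-1})$ are linearly independent.*

*For odd $n$, we can also require that $q(t_i)=1$ for all $i$ and that $1\notin\mathcal E$.*

*Proof.* The construction is given in the Appendix. ∎

**Theorem 5.** *For every $n\ge3$ there is a controllable system (2) with the following property. For every $p\in[0,1)$ and $\kappa\in(0,1]$, there are $T$ and $\xi\in\mathcal R$ such that*
$$V_p(\xi,n+1-\kappa)>V_1(\xi,\kappa).$$
*In particular, at $k=1$ the number $n$ in Theorem 1 and in (5) cannot be replaced by any smaller number.*

*Proof.* Take the system given by Lemma 3, and put $\sigma_i=q(t_i)$. Let $\eta>0$ be small. Below, $c$ and $C$ denote positive constants that depend only on the data of Lemma 3, on $p$ and on $\kappa$.

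*Step 1: a control with small pulse count.* Let $t_-<t_0$ and $t_+>t_n$ be the nearest points at which $|q|=1+\eta$. We use $[t_-,t_+]$ as the horizon. Translating it to $[0,T]$ only multiplies $g$ by an invertible matrix.

Put $I_0=[t_-,t_0]$, $I_n=[t_n,t_+]$ and $I=I_0\cup I_n$. For $0<i<n$, let $I_i$ be the component of $\{|q|\ge1-\eta^{3/2}\}$ that contains $t_i$. By (b), the lengths $|I_0|$ and $|I_n|$ are of order $\eta$, and the other lengths are of order $\eta^{3/4}$. Define
$$u=h\sum_{i=0}^n\sigma_i\mathbf 1_{I_i},\qquad h=\frac{\kappa}{n+1},$$
and let $\xi$ be the initial state for which $u$ is feasible. Then $P(u)=\kappa$.

The function $|q|$ changes by $-\eta$ across $I_0$, by $\eta$ across $I_n$, and by zero across the other intervals. The integral of $1-|q|$ is at most $-c\eta^2$ over $I$, and is $O(\eta^{9/4})$ over the other intervals. Hence
$$\int\dot qu=0,\qquad\int(|u|-qu)\le-c\eta^2. \tag{7}$$

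Let $w\in\mathcal U(\xi)$ satisfy $J_p(w)\le\|u\|_1$. We claim that
$$P(w)\ge n+1-C\eta. \tag{8}$$
Since the minimum in Problem 1 is attained, (8) proves the theorem once $C\eta<\kappa$.

*Step 2: $w$ concentrates near the points $t_i$.* The functions
$$\chi=\phi_p(w)-|w|,\qquad\psi=|w|-qw+\eta|w|\mathbf 1_I$$
are nonnegative. Since $\int qw=\int qu$, (7) gives
$$\int(\chi+\psi)\le-c\eta^2+\eta\int_I|w|.$$
It follows that
$$\int_I|w|\ge c\eta,\qquad\int\chi+\int\psi\le C\eta^2. \tag{9}$$

Fix $\rho>0$, independent of $\eta$, so that the intervals $[t_i-\rho,t_i+\rho]$ are disjoint and $\sigma_iq\ge1/2$ on the $i$th one. Let $K_i$ be its intersection with the horizon, and put $m_i=\int_{K_i}|w|$. We have $\psi\ge c|w|$ outside $\bigcup K_i$, and also on the part of $K_i$ where $\sigma_iw<0$. By (9), these sets contribute $O(\eta^2)$ to $\|w\|_1$.

For $i=0,n$, we have $\psi\ge c|t-t_i||w|$ on $K_i\setminus I$. Also $\int_{I_i}|t-t_i|\,dt\le C\eta^2$. Therefore
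$$\int_{K_i}|t-t_i||w|\le C\eta^2,\qquad m_i\le C\eta\qquad(i=0,n).$$
The second bound follows from the first by splitting $K_i$ at $|t-t_i|=\eta$.

For $0<i<n$, we have $\psi\ge c|t-t_i|^2|w|$ on $K_i$. Also $m_i\le J_p(w)\le\|u\|_1\le C\eta^{3/4}$. The Cauchy–Schwarz inequality gives $\int_{K_i}|t-t_i||w|\le C\eta^{11/8}$.

Since $g$ is Lipschitz on the horizon, these estimates yield
$$\int gw=\sum_{i=0}^n\sigma_im_ig(t_i)+O(\eta^{11/8}). \tag{10}$$

*Step 3: every $K_i$ is used.* The function $\dot q$ belongs to $\mathcal E$ and vanishes at $t_1,\dots,t_{n-1}$. By (7) and (10),
$$0=\int\dot qw=-|\dot q(t_0)|\,m_0+|\dot q(t_n)|\,m_n+O(\eta^{11/8}).$$
By (9), $m_0+m_n\ge c\eta$. Hence each of $m_0$ and $m_n$ is at least $c\eta$.

Next, we have
$$\int gw=\int gu=h\sum_{0<i<n}\sigma_i|I_i|\,g(t_i)+O(\eta).$$
Comparing this with (10) and using (c), we get $m_i=h|I_i|+O(\eta)\ge c\eta^{3/4}$ for $0<i<n$. Thus $m_i\ge c\eta$ for all $i$.

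*Step 4: counting the variation.* Let $H_i$ be the essential supremum of $|w|$ on $K_i$. On $K_i$ we have $\chi\ge(H_i^{p-1}-1)|w|$. By (9) and Step 3, $H_i\ge1-C\eta$.

Each of the $n$ gaps between the $K_i$ has a fixed positive length, so the essential infimum of $|w|$ on it is $O(\eta^2)$. Outside the horizon, $w=0$. These $n+1$ rises and falls give (8). ∎

**Corollary 1.** *For every even $n\ge4$ there are a controllable system (2) with singular $A$, a horizon $T$ and a state $\xi$ such that $\lceil N_1(\xi)\rceil=1$ and $N_0(\xi)=n$.*

*Proof.* Use the preceding construction in the odd order $n-1$, with $p=0$, $\kappa=1$ and all $\sigma_i=1$. Enlarge $\mathcal E$ by the constants, which adds an integrator to the plant.

The control $u$ is nonnegative, so it is $L^1$-optimal for its initial state $\xi$ in the enlarged plant. Hence $0<N_1(\xi)\le1$. Every maximum hands-off control $w$ for $\xi$ satisfies $\|w\|_0=\|u\|_1$ and is feasible for the smaller plant. By (8), $P(w)>n-1$. Theorem 2 gives $N_0(\xi)\le n$. ∎

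## V. EXAMPLE

We first return to the double integrator of [9], with $T=5$ and $\xi=(1,-1)^{\mathsf T}$. Its $L^1$-optimal controls are described by
$$0\le u\le1,\qquad\int u=1,\qquad\int tu=1.$$
If $H$ is the essential supremum of such a control, then $1=\int tu\ge1/(2H)$. Hence $P(u)\ge H\ge1/2$. Equality holds for $u=\frac12\mathbf 1_{[0,2]}$, so $N_1(\xi)=1/2$.

Step 1 of the proof of Lemma 1, with sign changes at $1/2$ and $3/2$, gives
$$u=\tfrac12\,\mathbf 1_{[1/2,\,3/2]}+\tfrac12\,\mathbf 1_{[0,\,1/2]\cup[3/2,\,2]}.$$
Both indicator functions are maximum hands-off controls, and the first is the one exhibited in [9]. Their mean pulse count is $3/2$, so (4) holds with equality.

Now attach $r$ flexible modes to this rigid body, so that $n=2r+2$. Consider a feasible thrust profile that rises monotonically, falls monotonically to a negative value, and returns monotonically to zero. Its pulse count is at most $2$. By Theorem 1, at most $2r+4$ full-thrust pulses produce the same terminal state in every mode with the same fuel. This holds however high the frequencies are and however long the maneuver lasts.

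## VI. CONCLUSION

For a linear system with $n$ states, the equality of the $L^0$ and $L^1$ optimal values survives an integer pulse budget up to a shift by $n$ pulses. For each $n\ge3$, this is the least shift valid for all single-input time-invariant plants and all budgets. In the non-normal case, a convex problem locates the least number of pulses of a maximum hands-off control to within $n-1$. Every $L^1$-optimal control with pulse count at most $k$ is an average of maximum hands-off controls with at most $k+n$ pulses.

The rounding rests on the Hobby–Rice theorem, and we do not claim an efficient algorithm for it. We have not determined the best shift in (5) for $n\le2$ or for an individual budget $k\ge2$, nor the best constant in Theorem 2 for odd $n\geq3$.

## APPENDIX: PROOF OF LEMMA 3

*Odd $n\ge3$.* Let $D=d/dt$ and $L=(D+\lambda)^{n-2}(D-\lambda)$. For $y\in[-1,1]^{n-1}$, let $Q$ solve
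$$LQ=1,\qquad Q(j)=y_j\quad(1\le j\le n-1).$$
At $\lambda=0$ this is a polynomial interpolation problem. Hence for small $|\lambda|$ it has a unique solution, which depends smoothly on $(\lambda,y)$.

Let $\lambda>0$ be small. Since $L1=-\lambda^{n-1}$, the function $1+\lambda^{n-1}Q$ is annihilated by $L$. Thus
$$1+\lambda^{n-1}Q(t)=e^{-\lambda t}R(t)+ae^{\lambda t},$$
where $R$ is a polynomial of degree at most $n-3$. Applying $(D+\lambda)^{n-2}$ at $t=0$ gives $a=2^{2-n}+O(\lambda)$. Define
$$\begin{aligned}q(t)&=e^{-\lambda t}R(t)+ae^{\lambda t}\cos2\pi t\\&=1+\lambda^{n-1}Q(t)-ae^{\lambda t}(1-\cos2\pi t).\end{aligned}$$
It belongs to the mode space
$$\mathcal E=\operatorname{span}\{e^{-\lambda t},\dots,t^{n-3}e^{-\lambda t},\ e^{\lambda t}\cos2\pi t,\ e^{\lambda t}\sin2\pi t\},$$
which has order $n$ and does not contain $1$.

As $\lambda\to0$, $q$ tends to $1-2^{2-n}(1-\cos2\pi t)$ in $C^2[-1,n+1]$, uniformly in $y$. The limit takes values in $[0,1]$. So for small $\lambda$ we have $q>-1$ on $[0,n]$. Moreover, $\ddot q\le-c<0$ on the intervals $|t-j|\le1/8$ for $0\le j\le n$, and $q\le1-c$ at all points of $[0,n]$ at distance at least $1/8$ from the integers.

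For $1\le j\le n-1$, we have $q(j)=1+\lambda^{n-1}y_j$ and $\dot q(j)=O(\lambda^{n-1})$. Therefore
$$\max_{|t-j|\le1/8}q(t)=1+\lambda^{n-1}\big(y_j+e_j(y)\big),$$
where $e$ is continuous and uniformly $O(\lambda^{n-1})$. Brouwer's theorem gives a solution of $y=-e(y)$. For this $y$, all $n-1$ maxima equal $1$. Call their locations $t_1,\dots,t_{n-1}$.

Since $y\to0$ as $\lambda\to0$, we have
$$Q(t)\to\frac1{(n-1)!}\prod_{j=1}^{n-1}(t-j).$$
Because $n$ is odd, the limit equals $1$ at both $t=0$ and $t=n$. Hence $q(0)>1$ and $q(n)>1$. By strict concavity, $q$ takes the value $1$ exactly once in $(0,1/8)$ and exactly once in $(n-1/8,n)$, each time with nonzero derivative. Call these points $t_0$ and $t_n$. This proves (a) and (b). Note that $\ddot q(t_i)<0$ for all $i$, including $0$ and $n$.

By Rolle's theorem, a nonzero combination of $1,e^{-\lambda t},\dots,t^{n-3}e^{-\lambda t}$ has at most $n-2$ real zeros. Since $q(t_j)=1$, the $n-1$ elements $q,e^{-\lambda t},\dots,t^{n-3}e^{-\lambda t}$ of $\mathcal E$ have independent restrictions to $\{t_1,\dots,t_{n-1}\}$. This proves (c).

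*Even $n\ge4$.* Take $\mathcal E$, $g$, $q$ and $t_0,\dots,t_{n-1}$ as just constructed in order $n-1$. Translate time so that $t_0=0$, and put $\gamma=-\dot q(0)>0$. Fix $\delta>0$ so that the intervals $|t-t_i|\le\delta$ are disjoint, and $q>0$ and $\ddot q<0$ on each of them.

For large $\mu$ and $\beta\in[\gamma/9,\gamma]$, consider
$$\tilde q(t)=q(t)+r(t)-\frac\beta\mu e^{-\mu t},\qquad r\in\mathcal E.$$
On $[\delta,t_{n-1}+\delta]$, the last term is exponentially small in $C^2$ as $\mu\to\infty$.

The heights of the nondegenerate maxima near $t_1,\dots,t_{n-2}$ are $C^1$ functions of a small $C^2$ perturbation of $q$. Their derivative in the direction $r$ is $(r(t_1),\dots,r(t_{n-2}))$. By (c), this maps $\mathcal E$ onto $\mathbb R^{n-2}$. The implicit function theorem therefore gives an exponentially small $r$, continuous in $\beta$, for which these maxima of $\tilde q$ all equal $1$. The transversal crossing near $t_{n-1}$ persists. So does the inequality $|\tilde q|<1$ at all other points between $\delta$ and that crossing.

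On $[-\delta,\delta]$, the second derivative of $\tilde q$ is negative, and
$$\mu\big(\tilde q(\tau/\mu)-1\big)\to-\gamma\tau-\beta e^{-\tau},$$
locally uniformly in $\tau$ and uniformly in $\beta$. The maximum of the limit is $-\gamma(1+\log(\beta/\gamma))$. It is positive for $\beta=\gamma/9$ and negative for $\beta=\gamma$. By concavity and the intermediate value theorem, we can choose $\beta$ so that the maximum of $\tilde q$ on $[-\delta,\delta]$ equals $1$. It is attained at a point $t_*=O(1/\mu)$.

Since $\tilde q(-\delta)\to-\infty$, there is exactly one point of $(-\delta,t_*)$ at which $\tilde q=-1$, and the derivative there is positive. This point, $t_*$, the $n-2$ maxima and the right crossing are $n+1$ points that satisfy (a) and (b) in the mode space $\mathcal E\oplus\mathbb Re^{-\mu t}$.

In the basis $(g(t),e^{-\mu(t-t_*)})$, the vectors at the interior points tend to $(g(0),1)$ and $(g(t_j),0)$ for $1\le j\le n-2$. These limits are independent, so (c) holds for large $\mu$. ∎

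## REFERENCES

[1] N. Alon, Splitting necklaces, *Advances in Mathematics*, vol. 63, pp. 247–253, 1987.

[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] L. Ballotta et al., Sparsity in control problems: Recent trends and open challenges, arXiv:2610.09787, 2026.

[4] J. Beck and J. Spencer, Integral approximation sequences, *Mathematical Programming*, vol. 30, pp. 88–98, 1984.

[5] C. Buchheim, Extended formulations for binary optimal control problems, arXiv:2401.03942, 2024.

[6] C. Buchheim, A. Grütering, and C. Meyer, Parabolic optimal control problems with combinatorial switching constraints, Part I: Convex relaxations, arXiv:2203.07121, 2022.

[7] W. C. Grimmell, The existence of piecewise continuous fuel optimal controls, *SIAM J. Control*, vol. 5, pp. 515–519, 1967.

[8] C. R. Hobby and J. R. Rice, A moment problem in $L_1$ approximation, *Proc. Amer. Math. Soc.*, vol. 16, pp. 665–670, 1965.

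[9] T. Ikeda and M. Nagahara, Maximum hands-off control without normality assumption, arXiv:1511.05757, 2015.

[10] L. Lovász, J. Spencer, and K. Vesztergombi, Discrepancy of set-systems and matrices, *European J. Combinatorics*, vol. 7, pp. 151–160, 1986.

[11] M. Nagahara, D. E. Quevedo, and D. Nešić, Maximum hands-off control: A paradigm of control effort minimization, *IEEE Trans. Automatic Control*, vol. 61, 2016; arXiv:1408.3025.

[12] L. W. Neustadt, Optimization, a moment problem, and nonlinear programming, *SIAM J. Control*, vol. 2, pp. 33–53, 1964.

[13] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Springer, 2001.

[14] S. Sager and C. Zeile, On mixed-integer optimal control with constrained total variation of the integer control, *Computational Optimization and Applications*, vol. 78, pp. 575–623, 2021.

[15] W. Stromquist and D. R. Woodall, Sets on which several measures agree, *J. Math. Anal. Appl.*, vol. 108, pp. 241–248, 1985.
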